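\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,mathtools,paralist,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\tr}{tr}

\title[Bit-sizes in Markov chains on undirected graphs]{Nearly optimal bounds for bit-sizes in Markov chains on undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix an integer $M \ge 3$ and consider Markov chains on $n$ states whose transition probabilities are multiples of $1/M$. Skomra bounded the denominators of their stationary distributions and absorption probabilities by $nM^{n-1}$ and $M^{n-2}$. His extremal examples use one-way transitions. We determine how far the base $M$ can be lowered for irreducible chains without such transitions. For stationary distributions, probabilities of absorption in one of two states, and bias vectors, the optimal base is McKay's spanning tree constant $c_M = (M-1)^{M-1}/(M^2-2M)^{M/2-1}$. We prove the upper bound $n^2c_M^n$ and construct, for all large $n$, chains with lowest common denominators at least $c_M^n\exp(-O(\log^3 n))$. For absorption probabilities and biases, these chains are symmetric. The main step is to show that, with high probability, the sandpile group of a random $M$-regular graph is generated by $O(\log n)$ elements.
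\end{abstract}

\maketitle

\section{Introduction}

Let $P$ be an irreducible stochastic matrix of order $n$ whose entries are multiples of $1/M$. We say that $P$ is \emph{undirected} if $P_{vw} > 0$ implies $P_{wv} > 0$. Reversible chains, and in particular symmetric ones, have this property. This paper asks how many bits are needed to write down the stationary distribution, the absorption probabilities, and the bias vectors of an undirected chain when $M$ is fixed and $n$ is large.

\subsection{Context and motivation}

A bound on the denominator of a rational number tells us how well it must be approximated before it can be recovered by rounding. Motivated by this use in stochastic games, Skomra~\cite{Sk} proved that the lowest common denominator of a stationary distribution is at most $nM^{n-1}$ and that the one of absorption probabilities is at most $M^{n-2}$. The second bound also appears in~\cite{ABS} and, for $M = 2$, in~\cite{ZCB}. It is attained for all $n$ and $M$, while the first bound is asymptotically attained for fixed $n$ along a sequence $M \to \infty$. Both examples in~\cite{Sk} move along a path and can never step back. It is therefore natural to ask how much can be gained for random walks on networks, and more generally for undirected chains.

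The proofs in~\cite{Sk} write each quantity as a ratio of two weighted numbers of rooted forests. McKay~\cite{McK} showed that the largest number of spanning trees of an $M$-regular graph on $n$ vertices is $c_M^{n+o(n)}$, where
\[
c_M \coloneqq \frac{(M-1)^{M-1}}{(M^2-2M)^{M/2-1}} \qquad (M \ge 3) \, .
\]
We have $M - 1 < c_M < M$; for instance, $c_3 = 4/\sqrt{3}$ and $c_4 = 27/8$. This suggests that the base $M$ can be replaced by $c_M$. It does not tell us whether one can go further, because the ratios may simplify. The extent of the simplification is governed by the \emph{sandpile group} of the graph, which is the cokernel of its reduced Laplacian. The number of spanning trees is the order of this group, whereas the denominators of the effective resistances divide its exponent. Thus, a lower bound calls for graphs that have nearly the largest possible number of spanning trees and whose sandpile group is nearly cyclic.

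\subsection{Main results}

We fix an integer $M \ge 3$. All constants may depend on $M$, and $\log$ is the natural logarithm. An \emph{$M$-chain} is an irreducible stochastic matrix of order $n \ge 2$ whose entries are multiples of $1/M$. We denote its stationary distribution by $\pi$. For distinct states $a,b$, let $\psi^{ab}_v$ be the probability that the chain started at $v$ visits $b$ before $a$. These are the absorption probabilities of the chain stopped at $a$ and $b$. A \emph{bias} of a payoff vector $r \in \Z^n$ is a solution $u$ of $(I-P)u = r - (\pi^T r)\mathbf{1}$. We call it \emph{normalized} if one of its entries is zero.

We first extend McKay's estimate to chains that need not be reversible.

\begin{theorem}\label{thm:upper}
Let $P$ be an undirected $M$-chain on $n$ states. Then each of the following vectors has lowest common denominator at most $n^2c_M^n$: the stationary distribution, any vector $\psi^{ab}$, and any normalized bias of an integer payoff vector.
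\end{theorem}

Our main result shows that none of these three bounds can be improved by more than a quasi-polynomial factor.

\begin{theorem}\label{thm:lower}
For every $M \ge 3$ there is a constant $C$ such that, for all sufficiently large $n$, the following hold with $q_n \coloneqq c_M^n\exp(-C\log^3 n)$.
\begin{enumerate}[i)]
\item There is a symmetric $M$-chain on $n$ states in which some probability $\psi^{ab}_v$ has denominator at least $q_n$.
\item In the same chain, a normalized bias of some $r \in \{-1,0,1\}^n$ has an entry with denominator at least $q_n$.
\item Changing four entries of this chain gives an undirected $M$-chain whose stationary distribution has lowest common denominator at least $q_n$.
\end{enumerate}
\end{theorem}

Hence, in all three cases, the worst denominator for undirected chains has $n\log_2 c_M + O(\log^3 n)$ bits. We do not determine the true order of the error term, and our examples are not explicit, since they are built from random graphs. The chain in part iii) cannot be reversible, as shown by the next elementary fact.

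\begin{proposition}\label{pr:reversible}
Among reversible $M$-chains on $n$ states, the largest lowest common denominator of $\pi$ lies between $(M-1)^{n-1}$ and $4n(M-1)^{n-1}$.
\end{proposition}

In other words, detailed balance lowers the base from $c_M$ to $M-1$ for stationary distributions, but leaves it unchanged for absorption probabilities and biases.

The proof of Theorem~\ref{thm:lower} rests on the following theorem. We say that an event holds \emph{with high probability} if its probability tends to $1$ as $n \to \infty$ with $Mn$ even.

\begin{theorem}\label{thm:rank}
For every $M \ge 3$ there is a constant $C$ such that, with high probability, the Laplacian of a uniformly random simple $M$-regular graph on $n$ vertices has nullity at most $C\log n$ over $\F_p$ for all primes $p$ simultaneously. Equivalently, its sandpile group is generated by $O(\log n)$ elements.
\end{theorem}

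M\'esz\'aros~\cite{Me} found the limiting distribution of the Sylow subgroups of this group for fixed primes, and Huang~\cite{Hu} counted the kernel vectors of the adjacency matrix modulo small primes. We use their counting method for $p = 2$. However, the primes that matter here can be exponentially large in $n$, and we are not aware of an earlier logarithmic bound that covers all of them. For odd $p$ we double count switchings by means of the level sets of the kernel. This idea comes from the work of Litvak, Lytova, Tikhomirov, Tomczak-Jaegermann, and Youssef~\cite{LLTTY} on the real rank of regular digraphs. It needs small level sets, which we cannot guarantee over $\F_p$. We show instead that, when too few switchings are available, the nullity can be increased by deleting a few rows and columns, and that expansion prevents this from going on forever. The proof also borrows a regularization in the spirit of the pinning lemma of~\cite{CEGHR}, and the observation, used for dense matrices by Nguyen and Wood~\cite{NW}, that few primes divide a given nonzero minor.

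Given Theorem~\ref{thm:rank}, we remove the generators one at a time by adding small resistors to the graph. A qualitative statement of this type is due to Chen and Ye~\cite{CY}, who make the sandpile group cyclic by subdividing edges. We need to control the number of added vertices, and we use a sieve for this purpose.

\subsection{Organization of the paper}
Sections~\ref{sec:networks} and~\ref{sec:random} collect the facts that we need about networks and random regular graphs. Theorem~\ref{thm:upper} and Proposition~\ref{pr:reversible} are proved in Section~\ref{sec:upper}, Theorem~\ref{thm:rank} in Section~\ref{sec:rank}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\section{Preliminaries}

\subsection{Networks and the regular tree}\label{sec:networks}

A \emph{network} is a connected graph with a positive resistance $\rho_{vw}$ on each edge. In an unweighted graph, all resistances are equal to $1$. The \emph{Laplacian} is
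\[
L \coloneqq \sum_{\text{edges } vw} \rho_{vw}^{-1}(e_v - e_w)(e_v - e_w)^T \, ,
\]
where $e_v$ denotes a standard basis vector. Deleting the row and the column of one vertex, the \emph{ground}, gives the \emph{reduced Laplacian} $L_0$. For an unweighted graph $G$, its determinant is the number $\tau(G)$ of spanning trees. If the entries of each of two vectors $x,y$ sum to zero, then we put $\langle x,y\rangle \coloneqq x^TL_0^{-1}y$, with the ground coordinate omitted. This is a scalar product that does not depend on the ground. The \emph{effective resistance} between $a$ and $b$ is $\langle e_a - e_b, e_a - e_b\rangle$. It does not increase when edges are added, and it does not change when an edge is replaced by a two-terminal network with the same effective resistance.

Let $p_k$ be the probability that the simple random walk on the infinite $M$-regular tree is at its starting point at time $k$. The map $f \mapsto Mf/(1+(M-1)f^2)$ is an increasing bijection from $[0,1/(M-1)]$ onto $[0,1]$. Its inverse $f(z)$ is the generating function of the time that this walk needs to hit a given neighbor. Hence $\sum_{k \ge 0}p_kz^k = 1/(1-zf(z))$. Taking $f$ as the variable of integration gives the classical identity (see~\cite{McK,Ly})
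\begin{equation}\label{eq:tree}
\begin{aligned}
\sum_{k \ge 1}\frac{p_k}{k} &= \int_0^1\frac{f(z)\,dz}{1-zf(z)} \\
&= \Bigl[\log\bigl(1+(M-1)f^2\bigr) + \bigl(\tfrac{M}{2}-1\bigr)\log(1-f^2)\Bigr]_{f=0}^{1/(M-1)} = \log\frac{M}{c_M} \, .
\end{aligned}
\end{equation}

\subsection{Random regular graphs}\label{sec:random}

We use the configuration model~\cite{Wo}. Each vertex of $V \coloneqq \{1,\dots,n\}$ carries $M$ \emph{points}, and $\Omega$ is the set of perfect matchings of the $Mn$ points, with the uniform distribution. Each $\omega \in \Omega$ defines an $M$-regular multigraph, with Laplacian $L(\omega)$. The probability that it is simple is bounded away from zero, and conditionally on this event it is a uniformly random simple graph. Thus, events that hold with high probability in $\Omega$ also do so for simple graphs.

We put
\[
\eta \coloneqq \frac{1}{100M} \, , \qquad \gamma \coloneqq \frac{\eta}{2M+2} \, .
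\]
By \cite[Theorem~4.16]{HLW}, there is a constant $\delta > 0$ for which property (T2) below holds with high probability. We fix such a $\delta$.

\begin{definition}
A simple $M$-regular graph on $n$ vertices is \emph{typical} if
\begin{enumerate}[(T1)]
\item all eigenvalues of its adjacency matrix but one, counted with multiplicity, have absolute value at most $0.95M$;
\item every set $S$ of at most $\delta n$ vertices spans at most $(1+\gamma)|S|$ edges;
\item it has at most $\sqrt{n}$ triangles.
\end{enumerate}
A matching $\omega \in \Omega$ is typical if its multigraph is simple and typical.
\end{definition}

A random simple $M$-regular graph is typical with high probability. Indeed, Friedman's theorem~\cite{Fr} bounds the eigenvalues in (T1) by $2\sqrt{M-1}+o(1)$, and the expected number of triangles is bounded.

Property (T1) implies that the graph is connected. It also implies that the set $N(J_0)$ of neighbors of an independent set $J_0$ satisfies
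\begin{equation}\label{eq:independent}
|J_0| \le \tfrac{20}{21}|N(J_0)| \, .
\end{equation}
To see this, let $x_v$ be the number of neighbors of $v$ in $J_0$. Since $|J_0| \le n/2$, (T1) gives $\|x\|_2^2 \le \frac{1+0.95^2}{2}M^2|J_0|$, while $(M|J_0|)^2 \le |N(J_0)|\,\|x\|_2^2$ by the Cauchy--Schwarz inequality.

The following crude estimate, obtained by the method of~\cite{McK,Ly}, is sufficient for our purposes.

\begin{lemma}\label{le:trees}
With high probability, a random simple $M$-regular graph $G$ satisfies $\tau(G) \ge c_M^n\exp(-2\log^3 n)$.
\end{lemma}
\begin{proof}
Let $P \coloneqq I - L(\omega)/M$ and $k \le T \coloneqq \lceil 40\log n\rceil$. Since the regular tree covers the multigraph, we have $\tr P^k \ge np_k$. Run the walk from a fixed vertex, revealing the pairs of $\omega$ as they are used. It behaves like the walk on the tree until a newly revealed pair leads to a vertex that was already visited. This happens within $k$ steps with probability $O(k^2/n)$, so $\E\tr P^k \le np_k + O(k^2)$. By Markov's inequality, $\sum_{k \le T}(\tr P^k - np_k)/k \le \log^3 n$ with high probability. Under (T1), the matrix tree theorem gives
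\[
\log\tau(G) = (n-1)\log M - \log n - \sum_{k \ge 1}\frac{\tr P^k - 1}{k} \, ,
\]
and the terms with $k > T$ contribute $o(1)$ because $|\tr P^k - 1| \le 0.95^kn$. The claim follows from~\eqref{eq:tree}.
\end{proof}

\section{Proofs of the main theorems}

\subsection{Upper bounds}\label{sec:upper}

For a nonempty set $S$ of states, let $\hat{P}$ be the matrix $P$ with the rows and columns of $S$ deleted. We put $\Delta_S \coloneqq \det\bigl(M(I-\hat{P})\bigr)$, which is a positive integer.

\begin{lemma}\label{le:determinant}
If $P$ is an undirected $M$-chain on $n$ states, then $\Delta_S \le n^{|S|}c_M^n$.
\end{lemma}
\begin{proof}
Let $0 < z < 1$ and $F(w,v) \coloneqq \E_w z^{T_v}$, where $T_v$ is the hitting time of $v$. Let $g$ be the minimum of $F(w,v)$ over the pairs $w \ne v$ with $P_{wv} > 0$, and take a pair that attains it. If $P_{wx} > 0$, then $F(x,w) \ge g$ because $P$ is undirected, and so $F(x,v) \ge F(x,w)F(w,v) \ge g^2$. Conditioning on the first step, we get
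\[
g \ge z\bigl(P_{wv} + (1-P_{wv})g^2\bigr) \ge z\,\frac{1+(M-1)g^2}{M} \, .
\]
Therefore $g \ge f(z)$. The generating function of the return time to any state $v$ is then at least $zf(z)$, and hence $(I-zP)^{-1}_{vv} \ge 1/(1-zf(z))$. It follows that
\[
-\log\det(I-zP) = \sum_{k \ge 1}\frac{z^k\tr P^k}{k} \ge n\int_0^z\frac{f(x)\,dx}{1-xf(x)} \, .
\]
The integrand is at most $1$, since $f \le 1/2$. For $z = 1-1/n$, \eqref{eq:tree} thus gives $\det(I-zP) \le e\,(c_M/M)^n$.

If $P'$ is substochastic, then deleting the row and the column of a state $v$ multiplies $\det(I-zP')$ by $(I-zP')^{-1}_{vv} \le 1/(1-z) = n$. Moreover, the series above, written for $\hat{P}$, shows that $\det(I-\hat{P}) \le \det(I-z\hat{P})$. Hence $\Delta_S \le e\,(n/M)^{|S|}c_M^n \le n^{|S|}c_M^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $N \coloneqq \sum_v\Delta_{\{v\}}$, so that $N \le n^2c_M^n$. The determinantal form of the Markov chain tree formula is $\pi_v = \Delta_{\{v\}}/N$, which proves the first claim. The entries of $\psi^{ab}$ outside $S = \{a,b\}$ solve an integer linear system with matrix $M(I-\hat{P})$, so $\Delta_S \le n^2c_M^n$ is a common denominator. Finally, let $u$ be a bias with $u_v = 0$. The numbers $\pi^Tr$ and $(u_w/M)_{w \ne v}$ solve a system with right-hand side $r$, whose matrix is $M(I-P)$ with column $v$ replaced by $\mathbf{1}$. The rows of $M(I-P)$ sum to zero, so all cofactors of its row $w$ are equal to $\Delta_{\{w\}}$. Thus, the determinant of the system is $N$, and $Nu$ is integral.
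\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:reversible}]
Fix a spanning tree of the transition graph. For a state $v$, orient the tree towards $v$ and let $N_v$ be the product of the integers $MP_{ww'}$ over its arcs $(w,w')$. By detailed balance, $\pi$ is proportional to $(N_v)_v$. If $w \ne v$ has $d_w$ children, then its factor is at most $M - d_w \le M(1-1/M)^{d_w}$. The root has at most $M$ children, so
\[
N_v \le M^{n-1}(1-1/M)^{n-1-M} \le 4(M-1)^{n-1} \, .
\]
Summing over $v$ gives the upper bound. For the lower bound, take the walk on a path that steps right with probability $1-1/M$ and left with probability $1/M$, staying in place when the step is impossible. Here $\pi_v$ is proportional to $(M-1)^{v-1}$.
\end{proof}

\subsection{Kernels modulo all primes}\label{sec:rank}

In this section, $n$ is sufficiently large and linear algebra is over $\F_p$. No constant depends on $p$. For $\omega \in \Omega$ and $Z \subset V$, we put
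\[
K(\omega,Z) \coloneqq \{\varphi \in \F_p^V \colon \varphi = 0 \text{ on } Z, \ L(\omega)\varphi = 0 \text{ on } V \setminus Z\} \, .
\]
This is the kernel of the principal submatrix of $L(\omega)$ indexed by $V \setminus Z$.

Let $U$ be a subspace of $K(\omega,Z)$. The \emph{rank} of a vertex or of an edge is the dimension of the restriction of $U$ to this vertex or to the two ends of this edge. The \emph{support} $J$ of $U$ is the set of vertices of rank one. An edge is \emph{active} if it has rank two or if it joins $J$ to $V \setminus (J \cup Z)$. The \emph{clusters} are the connected components of the graph formed by $J$ and the inactive edges inside $J$. The evaluations at the vertices of a cluster are proportional nonzero linear forms on $U$. In particular, there are at least $\dim U$ clusters.

\begin{lemma}\label{le:active}
There is a constant $0 < \xi \le 1$ with the following property. Let $\omega$ be typical and let $U \ne 0$ be a subspace of $K(\omega,Z)$ with $\dim U \ge (1-\eta)|Z|$. Then
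\begin{enumerate}[i)]
\item the support of $U$ has more than $\delta n/(M+1)$ vertices;
\item if every cluster has at most $\delta n$ vertices, then at least $\xi n$ edges are active.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $k \coloneqq \dim U$ and $q \coloneqq |Z|$. Let $J_0$ be the set of vertices of $J$ whose neighbors all lie in $Z$. This set is independent, so \eqref{eq:independent} and the hypothesis give
\begin{equation}\label{eq:basic}
|J_0| \le \tfrac{20}{21}q \, , \qquad (M+1)k \ge \bigl(M+1-\tfrac{1}{75}\bigr)q \, .
\end{equation}

Suppose that i) fails. Then the set $S$ formed by $J$ and its neighbors has at most $(M+1)|J| \le \delta n$ vertices. A vertex of $S \setminus (J \cup Z)$ has at least two neighbors in $J$. Otherwise, the equation at this vertex would force $U$ to vanish at its only neighbor in $J$. Hence the sum of the degrees in the graph induced by $S$ is at least $2|S| + (M-2)|J| - q$. By (T2), we have $(M-2)|J| - q \le 2\gamma|S| \le \eta|J|$. Thus $q > 0$ and $|J| \le (1+2\eta)q$.

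The space $U$ embeds in the kernel of the submatrix of $L(\omega)$ with rows $V \setminus Z$ and columns $J$. Each column indexed by $J \setminus J_0$ contains an entry $-1$, and each row has at most $M+1$ nonzero entries. Since a basis of rows meets every nonzero column, the rank of this submatrix is at least $|J \setminus J_0|/(M+1)$. Therefore
\[
(M+1)k \le M|J| + |J_0| \le \bigl(M + \tfrac{1}{50} + \tfrac{20}{21}\bigr)q \, ,
\]
which contradicts~\eqref{eq:basic}.

To prove ii), let $X$ be the number of active edges and let $\partial B$ be the number of edges that leave a cluster $B$. Such an edge is active or ends in $Z$, so $\sum_B\partial B \le Mq + 2X$. By (T2), we have $\partial B \ge (M-2-2\gamma)|B| \ge |B|/2$, and so
\begin{equation}\label{eq:support}
|J| \le 2Mq + 4X \, .
\end{equation}
Moreover, $\partial B \ge M$ for every cluster, and $\partial B \ge M+1$ unless $B$ is a single vertex or a triangle. For $|B| \le 3$ this holds because the graph is simple, and for $|B| \ge 4$ because $4(M-2-2\gamma) > M$. A single-vertex cluster outside $J_0$ is an end of an active edge. By (T3), we get
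\[
(M+1)k \le \sum_B\partial B + |J_0| + 2X + \sqrt{n} \le \bigl(M+\tfrac{20}{21}\bigr)q + 4X + \sqrt{n} \, .
\]
Together with~\eqref{eq:basic}, this gives $q \le 30(4X+\sqrt{n})$. Now \eqref{eq:support} and i) imply that $X \ge \xi n$ for a constant $\xi > 0$.
\end{proof}

Let $\alpha,\alpha'$ be points in different pairs of $\omega$. Suppose that they lie at the vertices $a,a'$ and that their partners lie at $b,b'$. The \emph{switching} $(\alpha,\alpha')$ exchanges their partners. The resulting matching $\omega'$ satisfies
\[
L(\omega') = L(\omega) + xy^T + yx^T \, , \qquad x \coloneqq e_a - e_{a'} \, , \quad y \coloneqq e_b - e_{b'} \, .
\]
Hence $K(\omega',Z)$ contains every $\varphi \in K(\omega,Z)$ with $x^T\varphi = y^T\varphi = 0$. A switching is its own inverse, so it changes the dimension by at most two. Furthermore, if $\varphi \in K(\omega,Z)$ and $\varphi' \in K(\omega',Z)$, then $\varphi^TL(\omega)\varphi' = \varphi^TL(\omega')\varphi' = 0$, and therefore
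\begin{equation}\label{eq:pairing}
(x^T\varphi)(y^T\varphi') + (y^T\varphi)(x^T\varphi') = 0 \, .
\end{equation}

We now fix the constants
\[
t \coloneqq 4/\eta = 400M \, , \qquad A \coloneqq 2(2M/\xi)^t \, , \qquad \xi' \coloneqq \xi^2/(8t^2) \, ,
\]
and we choose $0 < \varepsilon \le \min\{\delta,\xi/(8Mt^2)\}$ so small that $\theta \coloneqq M^2\varepsilon/\xi'$ satisfies $2\theta \le (4A)^{-20}$. We say that a switching is \emph{good} for $(\omega,Z)$ if the level set
\begin{equation}\label{eq:level}
\{v \in V \colon \varphi'(v) = \varphi'(a) \text{ for all } \varphi' \in K(\omega',Z)\}
\end{equation}
contains $a'$ and has at most $\varepsilon n$ elements. The reason for this definition is that, for given $\omega'$ and $Z$, at most $Mn \cdot M\varepsilon n$ good switchings lead to $\omega'$.

Let $h \coloneqq \lceil\log n\rceil$. For $i,j \ge 0$, let $\cS_{i,j}$ be the set of pairs $(\omega,Z) \in \Omega \times V^{ti}$ such that $\omega$ is obtained from a typical matching by at most $j$ switchings and
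\[
\dim K(\omega,Z) \ge h + (t-2)i - 2j \, .
\]
Here the sequence $Z$ also stands for the set of its entries.

\begin{lemma}\label{le:alternative}
Let $p$ be odd, $j \le (h+i)/20$, and $(\omega,Z) \in \cS_{i,j}$. Then at least one of the following holds:
\begin{enumerate}[i)]
\item at least $\xi'n^2$ switchings are good for $(\omega,Z)$;
\item at least $n^t/A$ sequences in $V^t$ give an element of $\cS_{i+1,j}$ when appended to $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega_0$ be a typical matching from which $\omega$ is obtained by at most $j$ switchings. Let $Z^+$ consist of $Z$ and the at most $4j$ vertices involved in them. The vectors of $K(\omega,Z)$ that vanish on $Z^+$ form a subspace of codimension at most $4j$, and this subspace is contained in $K(\omega_0,Z^+)$. Starting from it, we pass to a subspace of codimension at most three whenever this lowers the rank of more than $\varepsilon n$ vertices and edges of $\omega_0$. The sum of all ranks is at most $(M+1)n$, so we stop after at most $(M+1)/\varepsilon$ steps. The final space $U$ has the following property:
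\begin{itemize}
\item[($*$)] passing from $U$ to a subspace of codimension at most three lowers the rank of at most $\varepsilon n$ vertices and edges.
\end{itemize}
Since $(1-\eta)|Z^+| \le (t-4)i + 4j$, we have
\[
\dim U - (1-\eta)|Z^+| \ge h + 2i - 10j - 3(M+1)/\varepsilon > 0 \, .
\]
By ($*$), every cluster has at most $\varepsilon n$ vertices. Lemma~\ref{le:active}, applied to $\omega_0$, $Z^+$, and $U$, gives $\xi n$ active edges. Their ends lie outside $Z^+$, so they are also edges of $\omega$.

Consider the switching of two active edges $ab$ and $a'b'$, and suppose that some $\varphi \in U$ satisfies
\begin{equation}\label{eq:witness}
\varphi(a) = \varphi(a') = 1 \, , \qquad \varphi(b) = \varphi(b') = 0 \, .
\end{equation}
Then the set~\eqref{eq:level} has at most $\varepsilon n$ elements. Indeed, $\varphi$ belongs to $K(\omega',Z)$, so each vertex of this set has rank one on $U$. It has rank zero on the subspace of $U$ orthogonal to $x$, $y$, and $e_a$, and so ($*$) applies. We now distinguish two cases.

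\emph{Case 1: at least $\xi n/2$ edges have rank two.} Fix one of them, $ab$. By ($*$), at least $\xi n/4$ edges $a'b'$ still have rank two on the subspace of $U$ that vanishes at $a$ and $b$. For such an edge, the evaluations at $a,b,a',b'$ are linearly independent on $U$, and so \eqref{eq:witness} has a solution. Moreover, $x$ and $y$ are independent linear forms on $U$. Hence \eqref{eq:pairing} gives $x^T\varphi' = 0$ for all $\varphi' \in K(\omega',Z)$, and the switching is good. This gives at least $\xi^2n^2/8$ good switchings, so i) holds.

\emph{Case 2: the set $E$ of edges $ab$ with $a \in J$ and $b \notin J \cup Z^+$ has at least $\xi n/2$ elements.} We call a pair $(ab,a'b') \in E^2$ \emph{degenerate} if $b = b'$ or if the evaluations at $a$ and $a'$ are proportional on $U$. By ($*$), the proportion of degenerate pairs is at most $M(1+\varepsilon n)/|E| \le 1/(2t^2)$. For all other pairs, \eqref{eq:witness} has a solution. If a proportion at least $1/(2t^2)$ of $E^2$ gives good switchings, then i) holds. Suppose that this is not the case, and call a pair \emph{null} if it is neither degenerate nor good. The proportion of null pairs is at least $1-1/t^2$.

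For a null pair, the set~\eqref{eq:level} does not contain $a'$, so there is $\varphi' \in K(\omega',Z)$ with $x^T\varphi' = -1$. The form $y$ vanishes on $U$ and the form $x$ does not. Hence \eqref{eq:pairing} gives $y^T\varphi' = 0$. Let $\hat{L}$ be the principal submatrix of $L(\omega)$ indexed by $V \setminus Z$, and restrict all vectors to this set. We have shown that
\begin{equation}\label{eq:null}
\hat{L}\varphi' = e_b - e_{b'} \, , \qquad \varphi'^{\,T}\hat{L}\varphi' = 0 \, .
\end{equation}

By the union bound, in at least half of the sequences $(a_1b_1,\dots,a_tb_t) \in E^t$ all $\binom{t}{2}$ pairs are null. Fix such a sequence. The vertices $b_s$ are distinct, so the vectors $e_{b_s} - e_{b_{s'}}$ span a space $W$ of dimension $t-1$. By~\eqref{eq:null}, $W$ lies in the image of $\hat{L}$. Its preimage $K^+$ therefore has dimension $\dim K(\omega,Z) + t - 1$. The symmetric bilinear form defined by $\hat{L}$ on $K^+$ descends to $K^+/\ker\hat{L} \cong W$. By~\eqref{eq:null}, the basis vectors $e_{b_s} - e_{b_1}$ of $W$ and their differences are isotropic. Since $p$ is odd, the form is zero. Thus, every vector of $K^+$ is orthogonal to $\hat{L}K^+ = W$, which means that it is constant on $\{b_1,\dots,b_t\}$. Those that vanish at $b_1$ belong to $K(\omega,Z \cup \{b_1,\dots,b_t\})$, and so this space has dimension at least $\dim K(\omega,Z) + t - 2$. Each sequence $(b_1,\dots,b_t)$ comes from at most $M^t$ sequences of edges. We obtain at least $\frac{1}{2}(\xi n/(2M))^t = n^t/A$ sequences, so ii) holds.
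\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $p$ be odd and put $\mu_p(i,j) \coloneqq |\cS_{i,j}|/(|\Omega|n^{ti})$. Every switching maps $\cS_{i,j}$ into $\cS_{i,j+1}$, and each element of the latter set is reached by at most $M^2\varepsilon n^2$ good switchings. Hence Lemma~\ref{le:alternative} gives
\[
\mu_p(i,j) \le A\mu_p(i+1,j) + \theta\mu_p(i,j+1) \qquad \text{whenever } j \le (h+i)/20 \, .
\]
We apply this inequality repeatedly, starting from $(0,0)$. In its range of validity, $\cS_{i,j}$ is empty for large $i$, because dimensions do not exceed $n$. We are left with the points $(i,j_i)$, where $j_i \coloneqq \lfloor(h+i)/20\rfloor + 1$, and each of them is reached by at most $2^{i+j_i}$ lattice paths. By the choice of $\theta$,
\begin{equation}\label{eq:paths}
\mu_p(0,0) \le \sum_{i \ge 0}(2A)^i(2\theta)^{j_i}\mu_p(i,j_i) \le 4^{-h}\sum_{i \ge 0}2^{-i}\mu_p(i,j_i) \, .
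\end{equation}

Next, we sum over $p$. Let $(\omega,Z) \in \cS_{i,j_i}$, and let $\hat{L}$ be the integer principal submatrix of $L(\omega)$ indexed by $V \setminus Z$. A principal submatrix of the Laplacian of a connected graph has nullity at most one over $\Q$, so $\hat{L}$ has nullity at most $2j_i+1$ over $\Q$. Its nullity over $\F_p$ is at least $h + (t-2)i - 2j_i > 2j_i + 1$. Therefore, $p$ divides a nonzero minor of $\hat{L}$ of the largest order, which can be chosen independently of $p$. This minor has absolute value at most $(2M)^n$. Hence a given pair $(\omega,Z)$ belongs to $\cS_{i,j_i}$ for at most $n\log_2(2M)$ primes, and \eqref{eq:paths} gives
\[
\sum_{p \text{ odd}}\mu_p(0,0) \le 2 \cdot 4^{-h}\,n\log_2(2M) = o(1) \, .
\]
The sum on the left bounds the probability that $\omega$ is typical and has nullity at least $h$ modulo some odd prime. This proves the theorem for odd primes.

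For $p = 2$ we count kernel vectors, as in~\cite{Hu,Me}. Given $\omega$ and $\varphi \in K(\omega,\emptyset)$, label each vertex $v$ by $(\varphi(v),\varphi(w_1),\dots,\varphi(w_M))$, where $w_s$ carries the partner of the $s$th point of $v$. Let $(X_0,\dots,X_M)$ be the label of a random vertex, with its last $M$ letters randomly permuted. There are $n^{O(1)}$ possible laws of this vector. Fix one of them and let $H$ denote the entropy. At most $\exp(nH(X_0,\dots,X_M))$ labelings have this law. Such a labeling assigns to each point a type $cc' \in \{00,01,10,11\}$, formed by its own value and the value required of its partner. If $N_{cc'}$ points have type $cc'$, then $N_{01} = N_{10}$, and a random matching is compatible with the labeling with probability
\[
\frac{(N_{00}-1)!!\,(N_{11}-1)!!\,N_{01}!}{(Mn-1)!!} \le n^{O(1)}\exp\bigl(-\tfrac{Mn}{2}H(X_0,X_1)\bigr) \, ,
\]
by Stirling's formula. The equation $L(\omega)\varphi = 0$ determines $X_M$ from the other letters, and $H(X_1 \mid X_0) \le H(X_1) = H(X_0)$. Hence
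\[
H(X_0,\dots,X_M) \le H(X_0) + (M-1)H(X_1 \mid X_0) \le \tfrac{M}{2}H(X_0,X_1) \, .
\]
It follows that $\E|K(\omega,\emptyset)| \le n^{O(1)}$. By Markov's inequality, the nullity over $\F_2$ is $O(\log n)$ with high probability.
\end{proof}

\subsection{Chains with large denominators}\label{sec:lower}

For a rational matrix $Y$ of order $m$, let $\den(Y)$ be the lowest common denominator of all its minors. We write $Y[I,J]$ for the minor with rows $I$ and columns $J$, and $Y[\emptyset,\emptyset] \coloneqq 1$. Let the columns of a matrix $X$ be a basis of the lattice $\Lambda(Y) \coloneqq \{u \in \Z^m \colon Yu \in \Z^m\}$. The maximal minors of the integer matrix
\[
\widetilde{X} \coloneqq \begin{pmatrix} X \\ YX \end{pmatrix}
\]
are the numbers $\pm Y[I,J]\det X$, where we take the rows of $YX$ in $I$ and the rows of $X$ outside $J$. Their greatest common divisor is $1$, because the columns of $\widetilde{X}$ generate all integer points of their span. Consequently,
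\begin{equation}\label{eq:index}
\den(Y) = |\det X| = [\Z^m : \Lambda(Y)] \, .
\end{equation}
The next lemma lowers the order of a symmetric matrix while nearly preserving this number.

\begin{lemma}\label{le:schur}
Let $Y = \bigl(\begin{smallmatrix} Y' & z \\ z^T & \zeta \end{smallmatrix}\bigr)$ be a rational symmetric matrix of order $m \ge 2$, with $\zeta \ge 0$ and $z_{m-1} \ne 0$. Put $D \coloneqq \den(Y)$, $N \coloneqq (Dz_{m-1})^2$, and $Y_s \coloneqq Y' - zz^T/(\zeta+s)$ for integers $s \ge 1$. Then $\den(Y_s) \le D(\zeta+s)$. Moreover, among any $Q$ consecutive positive integers there is one such that
\[
\log\den(Y_s) \ge \log D - \frac{\log N}{Q} - \sum_{p \mid N}\frac{\log p}{p-1} \, .
\]
\end{lemma}
\begin{proof}
For $I,J \subset \{1,\dots,m-1\}$ of equal size, consider the integers
\[
\alpha_{IJ} \coloneqq D\,Y[I \cup \{m\},J \cup \{m\}] \, , \qquad \beta_{IJ} \coloneqq D\,Y[I,J] \, .
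\]
The Schur complement formula gives $Y_s[I,J] = (\alpha_{IJ} + s\beta_{IJ})/(D(\zeta+s))$. The denominator is the value of the numerator at $I = J = \emptyset$. Hence
\[
\den(Y_s) = D(\zeta+s)/g_s \, , \qquad \text{where } g_s \coloneqq \gcd_{I,J}(\alpha_{IJ} + s\beta_{IJ}) \, .
\]

We claim that no prime $p$ divides all the numbers $\alpha_{IJ}$ and $\beta_{IJ}$. Otherwise, take a minor such that $p \nmid D\,Y[I,J]$. Exactly one of $I,J$ contains $m$. Since $Y[I,J] = Y[J,I]$, the matrix $\widetilde{X}$ has, modulo $p$, a basis of rows that contains the last rows of both $X$ and $YX$, and another basis that contains neither. The first basis shows that the last row of $X$ is nonzero modulo $p$, so it can be exchanged into the second basis. The resulting maximal minor is of the form $\pm\beta_{I'J'}$ and is not divisible by $p$, a contradiction.

A common divisor of $g_s$ and $g_{s'}$ divides all the numbers $(s-s')\alpha_{IJ}$ and $(s-s')\beta_{IJ}$. By the claim, it divides $s-s'$. Furthermore, with $y \coloneqq Y_{m-1,m-1}$, every $g_s$ divides
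\[
Dy \cdot D(\zeta+s) - D \cdot D\bigl(y(\zeta+s) - z_{m-1}^2\bigr) = N \, .
\]
Thus, a prime power $p^k$ divides $g_s$ for at most $1 + Q/p^k$ of the $Q$ given values of $s$, and for none of them unless $p^k \mid N$. Therefore
\[
\sum_s\log g_s \le \log N + Q\sum_{p \mid N}\frac{\log p}{p-1} \, ,
\]
and we take the $s$ that minimizes $g_s$.
\end{proof}

The parameter $s$ will be realized by a small graph, as follows.

\begin{lemma}\label{le:resistor}
Let $y \ge 3$ be an integer and let $Q$ be the product of the odd primes $p \le y$. For every integer $s$ with $y^2 \le s/Q < y^2+1$, there is a connected simple graph with $O(y^2)$ vertices and maximum degree at most three in which two vertices of degree one have effective resistance $s/Q$.
\end{lemma}
\begin{proof}
Write $s/Q \equiv \sum_p s_p/p \pmod 1$ with integers $s_p$. Two vertices at distance $j$ on a cycle of length $p$ have effective resistance $j - j^2/p \le p/4$. Every residue modulo $p$ is a sum of two squares, so at most two such cycles in series have resistance $s_p/p$ modulo $1$. Put all these cycles in series, with one edge between consecutive cycles and one edge at each end. (If there are no cycles, take a single edge.) The total resistance is congruent to $s/Q$ modulo $1$ and is at most $1 + \frac{y}{2}(\frac{y}{2}+2) \le y^2$. It remains to prolong one end by a path with at most $y^2$ edges.
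\end{proof}

\begin{proposition}\label{pr:resistance}
For all sufficiently large $n$, there is a connected simple graph on $n$ vertices with maximum degree at most $M$ that has two nonadjacent vertices $a,b$ with the following properties. The vertex $a$ has degree one, $b$ has degree at most two, and the effective resistance between them has denominator at least $c_M^n\exp(-O(\log^3 n))$.
\end{proposition}
\begin{proof}
Let $n_0$ be large and even. By Theorem~\ref{thm:rank} and Lemma~\ref{le:trees}, there is a typical graph $G$ on $n_0$ vertices with $\tau(G) \ge c_M^{n_0}\exp(-2\log^3 n_0)$ whose Laplacian has nullity $O(\log n_0)$ modulo every prime.

\emph{Step 1: choosing the terminals.} We claim that there is a set $S$ of $O(\log n_0)$ vertices on which no nonzero kernel vector vanishes, modulo any prime. If $p \nmid \tau(G)$, then the kernel consists of constant vectors and any nonempty $S$ will do. Since $\tau(G) \le M^{n_0}$, only $O(n_0)$ primes remain. By Lemma~\ref{le:active}~i) with $Z = \emptyset$, every nonzero kernel vector is nonzero on a proportion at least $\delta/(M+1)$ of the vertices. Choose random vertices one after another. As long as the space of kernel vectors that vanish on the chosen vertices is nonzero, each new choice lowers its dimension with probability at least $\delta/(M+1)$. By the Chernoff bound, after $O(\log n_0)$ choices this space is zero with probability at least $1-n_0^{-2}$. A union bound over the primes proves the claim.

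Choose a set of at most $|S|$ edges that covers $S$. Subdivide each of them twice and attach a leaf to both new vertices. Denote the resulting graph by $G'$ and its leaves by $\ell_1,\dots,\ell_{m+1}$, so that $m = O(\log n_0)$ and $\tau(G') \ge \tau(G)$. Suppose that a kernel vector of the Laplacian of $G'$ modulo $p$ vanishes on the leaves. The equations at the leaves force it to vanish at the subdividing vertices, and the equations at these vertices force it to vanish at the ends of the chosen edges. Its restriction to $G$ is then a kernel vector that vanishes on $S$, and so it is zero. Thus, every kernel vector of $G'$ that is constant on the leaves is constant.

Let $b_i \coloneqq e_{\ell_i} - e_{\ell_{i+1}}$ for $1 \le i \le m$. Let $L_0$ be a reduced Laplacian of $G'$, of order $d$, and let $B$ be the matrix with columns $b_i$, with the ground coordinate omitted. We have just shown that the matrix $(L_0 \; B)$ has rank $d$ modulo every prime, so its columns generate $\Z^d$. Put
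\[
Y \coloneqq B^TL_0^{-1}B = \bigl(\langle b_i,b_j\rangle\bigr)_{i,j \le m} \, .
\]
For $u \in \Z^m$, the vector $w \coloneqq L_0^{-1}Bu$ satisfies $L_0w \in \Z^d$ and $B^Tw = Yu$. Hence $Yu$ is integral if and only if $w$ is integral. This means that $\Lambda(Y)$ is the kernel of the surjection $\Z^m \to \Z^d/L_0\Z^d$ induced by $B$. By~\eqref{eq:index}, we get $\den(Y) = \tau(G')$.

\emph{Step 2: removing the terminals.} Take the least $y$ for which the number $Q$ of Lemma~\ref{le:resistor} is at least $n_0$. By Chebyshev's estimate, $y = O(\log n_0)$, and we have $Q \le yn_0$. The matrix $Y^{(m)} \coloneqq QY$ satisfies
\[
\tau(G)\,Q^{-m} \le \den(Y^{(m)}) \le \tau(G') \, .
\]
For $k = m,m-1,\dots,2$, we add an edge of resistance $s_k/Q$ between $\ell_k$ and $\ell_{k+1}$, where the integer $s_k \in [y^2Q,y^2Q+Q)$ is chosen below. Let $Y^{(k)}$ be the matrix $(Q\langle b_i,b_j\rangle)_{i,j \le k}$ computed just before this edge is added, and define $Y^{(1)}$ in the same way in the final network. The new edge adds $(Q/s_k)b_kb_k^T$ to the Laplacian. By the Sherman--Morrison formula, $Y^{(k-1)} = (Y^{(k)})_{s_k}$ in the notation of Lemma~\ref{le:schur}.

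To check the hypothesis of this lemma, take $\ell_k$ as the ground. Then $-\langle b_{k-1},b_k\rangle$ is the entry $(\ell_{k-1},\ell_{k+1})$ of the inverse of the current reduced Laplacian. This entry is positive, because the network stays connected when $\ell_k$ is removed. We can therefore let $s_k$ be the integer given by Lemma~\ref{le:schur}.

The numbers $s_k$ and the entries of the matrices $Y^{(k)}$ have absolute value $n_0^{O(1)}$, since effective resistances in $G'$ do not exceed its number of vertices. By the first assertion of Lemma~\ref{le:schur}, we have $\log\den(Y^{(k)}) = O(n_0)$ for all $k$. Hence, at every step, $\log N = O(n_0)$, and $N$ has $O(n_0)$ prime factors. The function $\log x/(x-1)$ is decreasing, so $\sum_{p \mid N}\log p/(p-1) = O(\log^2 n_0)$. Each step thus lowers $\log\den$ by at most $O(\log^2 n_0)$, and
\[
\den(Y^{(1)}) \ge \tau(G)\,Q^{-m}\exp\bigl(-O(m\log^2 n_0)\bigr) \ge c_M^{n_0}\exp\bigl(-O(\log^3 n_0)\bigr) \, .
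\]
The number $Y^{(1)}$ is $Q$ times the effective resistance between $\ell_1$ and $\ell_2$, so the same lower bound holds for the denominator of this resistance.

\emph{Step 3: passing to an unweighted graph.} Replace each added edge by the graph of Lemma~\ref{le:resistor}. The result is a simple graph with at most $n_0 + C_1\log^3 n_0$ vertices, for a constant $C_1$. The vertices of $G$ have degree $M$ and the others have degree at most three. Moreover, $\ell_1$ has degree one and $\ell_2$ has degree at most two. Given $n$, let $n_0$ be the largest even integer smaller than $n - C_1\log^3 n$. Attach a path to $\ell_1$ so that the total number of vertices is $n$, let $a$ be its free end, and put $b \coloneqq \ell_2$. The path adds an integer to the effective resistance, which leaves the denominator unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L$ be the Laplacian of the graph of Proposition~\ref{pr:resistance}. Then $P \coloneqq I - L/M$ is a symmetric $M$-chain. Write the effective resistance between $a$ and $b$ in lowest terms as $R = s/q$, so that $q \ge c_M^n\exp(-O(\log^3 n))$. Since $a$ is a leaf, we have $R \ge 1$, that is, $s \ge q$.

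Let $w$ be the solution of $Lw = e_b - e_a$ with $w_a = 0$. Then $w_b = R$, and $w$ is harmonic outside $\{a,b\}$, so $\psi^{ab} = w/R$. The equation at $a$ gives $w_v = 1$ for the neighbor $v$ of $a$. Hence $\psi^{ab}_v = q/s$, which proves i).

The stationary distribution of $P$ is uniform. Therefore $u \coloneqq Mw$ is a normalized bias of $r \coloneqq e_b - e_a$. Its entry $u_b = Ms/q$ has denominator at least $q/M$, which proves ii).

For iii), put $P'_{ab} \coloneqq 2/M$ and $P'_{ba} \coloneqq 1/M$, decrease the diagonal entries at $a$ and $b$ accordingly, and keep the other entries of $P$. The bounds on the degrees of $a$ and $b$ show that these diagonal entries are at least $1-3/M \ge 0$. Thus $P'$ is an undirected $M$-chain. The equations for its stationary distribution read
\[
L\pi = (2\pi_a - \pi_b)(e_b - e_a) \, .
\]
Hence $\pi_b - \pi_a = R(2\pi_a - \pi_b)$, and so $\pi_b/\pi_a = (q+2s)/(q+s)$. This fraction is in lowest terms. If $N$ is a common denominator of $\pi$, then $N\pi_a$ is a positive multiple of $q+s$, and therefore $N \ge q$.
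\end{proof}

\end{document}
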